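\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\begin{center}
{\Large\bf Minimax regret without logarithmic factors for\\[1mm]
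continuous-time episodic Markov decision processes}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine, up to universal constants, the minimax regret of episodic reinforcement learning in a continuous-time Markov decision process with $S$ states, $A$ actions and horizon $H$, when the number $K$ of episodes is large. We give an algorithm whose expected regret is $O(H\sqrt{SAK})$ plus $H$ times a polynomial in $S$ and $A$. The bound contains no logarithm of $K$ and holds uniformly over all transition rates. For rates bounded by $\lmax$, we prove matching upper and lower bounds of order $H\sqrt{(\kappa+S\kappa^2)AK}$, where $\kappa=\min\{1,\lmax H\}$. The main tool is a variance inequality for time shifts of the optimal value function, which allows a chaining argument over the remaining time.
\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent controls a system whose dynamics it has to learn along the way. The reward lost in doing so is called the regret. Queues, maintenance systems and epidemics change state at random instants, and the standard model for controlling them is the continuous-time Markov decision process (CTMDP); see \citet[Chapter 11]{puterman}. This paper asks how much regret is unavoidable when a CTMDP with $S$ states, $A$ actions and reward rates in $[0,1]$ is learned over $K$ episodes of length $H$.

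The problem was formulated by \citet{gz}. For holding-time rates in $[\lambda_{\min},\lmax]$, with $\lmax$ known and $\lmax,H>1$, their CT-UCBVI algorithm has expected regret
\begin{equation}\label{eq:gz}
\tilde O\Big(\lmax^2H^2\big(H+\lambda_{\min}^{-1}\big)\big(\sqrt S+\lmax H\big)\sqrt{SAK}\Big),
\end{equation}
where $\tilde O$ suppresses logarithms. They also prove a lower bound of order $H\sqrt{SAK}$ when $\lmax H$ is large compared with $1+\log_AS$, and they ask whether the gap can be narrowed. We know of no later published improvement for this model.

Work in discrete time suggests that the polynomial factors in \eqref{eq:gz} are unnecessary, but it gives conflicting evidence about the logarithms. For time-homogeneous MDPs with total reward at most one, \citet{zjd21} obtain the leading term $\tilde O(\sqrt{SAK})$. \citet{zzfd} remove all dependence on the number of steps, with regret $O(\sqrt{SAK}\ln(SAK/\delta)+S^8A^3\ln^2(SAK/\delta))$ at confidence $1-\delta$. \citet{chen} shows that $O(\sqrt{SAK})$ is \emph{impossible} in that setting, even for large $K$. On the other hand, when every step has its own transition kernel, \citet{zamir} attain the minimax rate with no logarithmic factor.

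We show that CTMDPs admit a bound with no logarithmic factor in the leading term. Theorem~\ref{thm:main} replaces \eqref{eq:gz} by
\[
O\big(H\sqrt{SAK}+HSA(S+L)L\big),\qquad L=\ln\big(2SAK(1+\lmax H)\big),
\]
for an algorithm that needs no knowledge of the rates. Theorem~\ref{thm:free} removes the rates from the additive term too, by allowing one change of policy within an episode. If $\lmax H$ is known to be small, Theorem~\ref{thm:main} gives a smaller leading term, and Theorem~\ref{thm:lower} matches it for every value of $\lmax H$.

The ingredients of the analysis, and their origins, are as follows.
\begin{itemize}
\item[(a)] Our exploration bonus is of the MOSS type \citep{moss}, so the computed value may fall below the optimal one. From \citet{zamir} we take two ideas: putting the variance inside the logarithm of the bonus, and averaging the shortfall over the occupation measure of an optimal policy. Controlled underestimation also appears in \citet{leeoh}. Variance-based bonuses and total variance bounds for regret are due to \citet{azar}.

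\item[(b)] In a time-homogeneous model, the same estimated rates are used at all values of the remaining time. An agent can therefore select an action precisely at those times at which it is overestimated. This sharing of data across remaining times is what drives the lower bound of \citet{chen}. Our main new tool, Lemma~\ref{lem:shift}, limits its effect. If the remaining time is shifted by $h$, the resulting change in the jumps of the optimal value has expected quadratic variation $O(h^2)$ along an optimal trajectory, \emph{however many jumps occur}. Chaining \citep{dudley} over dyadic time intervals then bounds the estimation error by a convergent series.

\item[(c)] There is no fixed number of steps over which to propagate errors. We plan by solving an ordinary differential equation (ODE) and apply Dynkin's formula to exponentials of the value error. Their convexity absorbs the second-order terms at no cost in the rates. As in \citet{gz}, the sojourns in a state--action pair are joined into a Poisson process. We update estimates when the amount of data doubles, following \citet{jaksch} and \citet{zjd21}.

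\item[(d)] The number of updates may grow like $\ln\lmax$. To avoid this we collect data with stationary policies, as in \citet{lwy} and \citet{zjd22}. We do so on demand, in a short reserved part of the episode, as in \citet{zzfd}. In continuous time the relevant occupation times are exactly exponential, and one observation of each transition turns out to be enough to choose the stationary policy.
\end{itemize}

Other regret bounds in continuous time concern different problems. \citet{fruit} and \citet{gzlog} treat the long-run average reward. \citet{guo} allow the dynamics to vary with time and obtain regret exponent $2/3$. \citet{basei} study linear--quadratic diffusions.

Section~\ref{sec:model} describes the model and Section~\ref{sec:alg} the algorithms. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conc} lists what remains open.

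\section{Episodic Learning in a Finite CTMDP}\label{sec:model}

A CTMDP $\cM=(\cS,\cA,r,q,H,x_0)$ has $S$ states, $A$ actions and initial state $x_0$. An action is chosen at time $0$ and after each jump, and it is held until the next jump. We write $z=(x,a)$ for a state--action pair and $Z_s$ for the right-continuous process of pairs. In the pair $z$, reward accrues at rate $r(z)\in[0,1]$, and a jump to $y$ occurs at rate $q_z(y)=\lambda(z)p(y|z)\ge0$. Thus $\lambda(z)=\sum_yq_z(y)$ is the holding-time rate. For $v\in\mathbb R^{\cS}$, put
\[
q_zv=\sum_yq_z(y)v(y),\qquad \|v\|_z^2=\sum_yq_z(y)v(y)^2 .
\]
Let $\cC(\lmax)$ be the class of models with $\lambda(z)\le\lmax$ for all $z$, and let $\cC(\infty)$ be the class of all models with finite rates. We impose no lower bound on the rates.

A Markov policy is a measurable map $\pi(x,t)$ from the state and the \emph{remaining} time to an action. Its expected reward is $V^\pi(x,t)$, and $V^*=\sup_\pi V^\pi$. The agent knows $\cS,\cA,r,H,x_0$ and $K$, but not $q$. An algorithm is a nonanticipating, possibly randomized, rule for choosing actions in $K$ episodes, each started at $x_0$. With $Z^k$ denoting the trajectory in episode $k$,
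\[
\Reg(\cM,\textbf{algo},K)=KV^*(x_0,H)-\E\sum_{k=1}^K\int_0^Hr(Z^k_s)\,ds .
\]
For an algorithm that follows one Markov policy in each episode, this is the regret of \citet{gz}.

\subsection{Dynamic programming}

Let $Q^*(z,t)$ be the optimal value when the current pair is $z$ and time $t$ remains. Since the model is time-homogeneous, it is defined for every $t\ge0$. Differentiating the optimality equation of \citet{mamer} and \citet{huang} gives $V^*(x,t)=\max_aQ^*(x,a,t)$, $Q^*(z,0)=0$ and
\begin{equation}\label{eq:dp}
\partial_tQ^*(z,t)=r(z)+q_zf_{z,t},\qquad f_{z,t}(y):=V^*(y,t)-Q^*(z,t).
\end{equation}
A policy $\pi^*$ that is greedy for $Q^*$ is optimal. The vector $f_{z,t}$ lists the possible jumps of the optimal value. We have
\begin{equation}\label{eq:lip}
0\le Q^*(z,t+h)-Q^*(z,t)\le h\qquad(t,h\ge0),
\end{equation}
and the same holds for $V^*$. Indeed, running a policy for an extra time $h$ loses no reward, and stopping it a time $h$ early loses at most $h$.

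\subsection{Why the discrete-time bounds do not suffice}

Even if discretization errors are ignored, a reduction to known discrete-time results would not give our bounds. With mesh $\delta$, the leading term of \citet{zamir} becomes $H\sqrt{SAK}\cdot\sqrt{H/\delta}$, which diverges as $\delta\to0$. The bound of \citet{zzfd} does not depend on the mesh, but it keeps a logarithm. By \citet{chen}, no theorem that assumes only a bounded total reward can give the order $\sqrt{SAK}$. The additional structure that we use is \eqref{eq:lip}.

\section{The CT-MOSS Algorithm}\label{sec:alg}

We choose the unit of time so that the planning horizon is $1$. The algorithm has two parameters, $\kappa\in(0,1]$ and $\chi\ge1+\ln K$. The choice $\kappa=1$ is always allowed, and smaller values exploit a known bound on the rates. For $z=(x,a)$, let $\omega_z=\kappa$ if $x=x_0$ and $\omega_z=\kappa^2$ otherwise. Set
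\[
D=\kappa+S\kappa^2,\quad \rho=\sqrt{DA/K},\quad \eta_z=\rho/\omega_z,\quad \ell_z=\ln(1+1/\eta_z),\quad B_z=40(\chi+\ell_z^2).
\]
These choices ensure that
\begin{equation}\label{eq:eta}
\sum_z1/\eta_z\le DA/\rho=\rho K=\sqrt{DAK}.
\end{equation}

Each pair $z$ has a \emph{clock}, which shows the total recorded time spent in $z$ over all episodes so far. In Algorithm~\ref{alg:one}, all time is recorded. Let $N_{z,y}(n)$ count the jumps from $z$ to $y$ during the first $n$ units of this clock. Put $\D=\{2^i:i\in\mathbb Z\}$. The \emph{level} $n_k(z)$ is the largest element of $\D\cup\{0\}$ not exceeding the clock of $z$ at the start of episode $k$. For $n\in\D$, define
\[
\hat q_{z,n}(y)=\frac{N_{z,y}(n)}n,\qquad \|v\|_{z,n}^2=\sum_y\hat q_{z,n}(y)v(y)^2,\qquad
\phi_{z,n}(\sigma)=\frac{2\sigma}{\sqrt n}\ln\Big(1+\frac1{\eta_z\sigma\sqrt n}\Big),
\]
with $\phi_{z,n}(0)=0$. The function $\phi_{z,n}$ is increasing and concave, hence subadditive. The bonus is
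\[
b_{z,n}(v)=\phi_{z,n}\big(\|v\|_{z,n}+2\sqrt{\chi/n}\big)+B_z/n .
\]

Before episode $k$, we solve the following system on $[0,1]$, with $\hat Q^k(\cdot,0)=0$ and $n=n_k(z)$:
\begin{equation}\label{eq:ode}
\partial_t\hat Q^k(z,t)=
\begin{cases}
r(z)+\hat q_{z,n}\hat f_{z,t}+\big(1+t-\hat Q^k(z,t)\big)\,b_{z,n}(\hat f_{z,t}),&n>0,\\
1,&n=0.
\end{cases}
\end{equation}
Here $\hat V^k(y,t)=\max_a\hat Q^k(y,a,t)$ and $\hat f_{z,t}(y)=\hat V^k(y,t)-\hat Q^k(z,t)$.

The system has a unique solution, and
\begin{equation}\label{eq:box}
0\le\hat Q^k(z,t)\le1+t .
\end{equation}
To see this, note that the right side is locally Lipschitz. Projecting each unknown in it onto $[0,1+t]$ makes it globally Lipschitz. In the projected system, a coordinate below $0$ has nonnegative derivative, and a coordinate above $1+t$ has derivative at most $1$. The projection is therefore never active.

\begin{algorithm}[ht]
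\caption{CT-MOSS (time unit chosen so that $H=1$)}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE $\cS,\cA,r,x_0,K$ and $\kappa\in(0,1]$. Set $\chi=3S+2\ln(SAK)$.
\FOR{$k=1,\dots,K$}
\STATE Compute the levels $n_k(z)$ and solve \eqref{eq:ode}.
\STATE Let $\pi_k(x,t)=\arg\max_a\hat Q^k(x,a,t)$, breaking ties in a fixed order.
\STATE Follow $\pi_k$ throughout episode $k$ and record the trajectory.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We say that episode $k$ has a \emph{trigger} if, for some $s\in[0,1]$, the clock of $Z^k_s$ is at least $2n_k(Z^k_s)$ at time $s$. In particular, entering a pair of level $0$ is a trigger. Let $\tau_k$ be the first such $s$, with $\tau_k=1$ if there is none.

Our second algorithm responds to a trigger with a short \emph{probe}, whose purpose is to advance the clock of the current pair as far as possible. Let $m=(2SAK)^2$ and $\gamma=m^2$. For rates $q'$ and a stationary policy $\psi:\cS\to\cA$, define
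\[
\Theta(q',\psi,z)=\E\int_0^\infty e^{-\gamma s}1_{\{Z_s=z\}}\,ds,\qquad \Theta^*(q',z)=\max_\psi\Theta(q',\psi,z),
\]
where $Z_0=z$, the rates are $q'$, and $\psi$ is used at every jump. A maximizer is found by solving a finite discounted MDP.

The probes use a crude estimate $\tilde q^k$ of the rates. If no jump from $z$ to $y$ has occurred before episode $k$, set $\tilde q^k_z(y)=0$. Otherwise, let $1/\tilde q^k_z(y)$ be the total time, recorded or not, that was spent in $z$ up to the first such jump.

\begin{algorithm}[ht]
\caption{CT-MOSS with probes (time unit chosen so that $H=1+1/K$)}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE $\cS,\cA,r,x_0,K$. Set $\kappa=1$ and $\chi=3S+2\ln(A^Sm^2)$.
\FOR{$k=1,\dots,K$}
\STATE Compute $\pi_k$ as in Algorithm~\ref{alg:one}, for the planning horizon $1$.
\STATE Use $\pi_k(\cdot,1-s)$ at decision times $s\le\tau_k$, and record the trajectory on $[0,\tau_k]$.
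\IF{there is a trigger}
\STATE Put $z_k=Z^k_{\tau_k}$ and choose $\psi_k$ to maximize $\Theta(\tilde q^k,\cdot,z_k)$.
\STATE Draw an independent exponential time $\zeta_k$ of rate $\gamma$.
\STATE For the next $\min\{\zeta_k,1/K\}$ units of time, use $\psi_k$ at each jump. Record only the time spent in $z_k$ and the jumps out of $z_k$.
\ENDIF
\STATE Finish the episode with any fixed policy, without recording.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Exact planning is not essential. Suppose that $\hat Q^k$ is Lipschitz, vanishes at $t=0$, satisfies \eqref{eq:box}, equals $t$ on pairs of level $0$, and solves \eqref{eq:ode} up to a residual of at most $\epsilon_k$ almost everywhere. Then the inequalities of Lemma~\ref{lem:resid} change by at most $\epsilon_k$, and our upper bounds increase by $O(H\sum_k\epsilon_k)$.
\end{remark}

\section{Main Results}\label{sec:results}

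Throughout, $C$ and $c$ denote positive universal constants that may change from line to line. Recall that $D=\kappa+S\kappa^2$ and $L=\ln(2SAK(1+\lmax H))$.

\begin{theorem}\label{thm:main}
Let $\lmax<\infty$, and let $\kappa\in(0,1]$ satisfy $\kappa\ge\min\{1,\lmax H\}$. For every $K\ge1$,
\[
\sup_{\cM\in\cC(\lmax)}\Reg(\cM,\text{\rm Algorithm~\ref{alg:one}},K)\le CH\Big(\sqrt{DAK}+SA(S+L)L\Big).
\]
With $\kappa=1$, the algorithm uses no information about the rates, and $D\le2S$.
\end{theorem}

The next bound does not involve the rates at all, and its additive term does not involve $K$.

\begin{theorem}\label{thm:free}
For every $K\ge1$,
\[
\sup_{\cM\in\cC(\infty)}\Reg(\cM,\text{\rm Algorithm~\ref{alg:two}},K)\le CH\Big(\sqrt{SAK}+S^5A^2\ln^3(2SA)\Big).
\]
\end{theorem}

Both leading terms are optimal.

\begin{theorem}\label{thm:lower}
Let $S\ge6$, $A\ge2$, $0<\lmax<\infty$, $\kappa=\min\{1,\lmax H\}$ and $K\ge2S^2A/D$. For every algorithm there is a model $\cM$, with all holding-time rates equal to $\lmax$, such that
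\[
\Reg(\cM,\textbf{algo},K)\ge cH\sqrt{DAK}.
\]
\end{theorem}

Comparing the two terms in each upper bound gives the minimax order.

\begin{corollary}\label{cor}
Let $S\ge6$, $A\ge2$ and $\kappa=\min\{1,\lmax H\}>0$. If $K\ge2S^2A(S+L)^2L^2/D$, then, up to universal constant factors,
\[
\inf_{\textbf{algo}}\ \sup_{\cM\in\cC(\lmax)}\Reg(\cM,\textbf{algo},K)\asymp
\begin{cases}
H\sqrt{SAK},&\lmax H\ge1,\\
\lmax H^2\sqrt{SAK},&1/S\le\lmax H\le1,\\
H\sqrt{\lmax HAK},&\lmax H\le1/S.
\end{cases}
\]
The first case also holds for every $\lmax\in[1/H,\infty]$ as soon as $K\ge S^9A^3\ln^6(2SA)$.
\end{corollary}

The models in Theorem~\ref{thm:lower} belong to the class of \citet{gz} for every $\lambda_{\min}\le\lmax$, and Algorithm~\ref{alg:one} follows one deterministic Markov policy per episode. The first statement of Corollary~\ref{cor} therefore closes their gap, for large $K$, within their own framework. Algorithm~\ref{alg:two} uses the additional freedom to switch policy at a stopping time. We do not claim that the additive terms are optimal, and we have not optimized the constants.

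\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

This subsection applies to both algorithms, in their respective time units. Thus either $\kappa=1$, or $\lambda(z)\le\kappa$ for all $z$.

We construct the process from independent Poisson processes $N_{z,y}$ on $[0,\infty)$ with rates $q_z(y)$. During recorded time in $z$, a jump to $y$ occurs when the clock of $z$ reaches a point of $N_{z,y}$. Unrecorded time uses a second, independent family. Recording starts and stops at stopping times, so by memorylessness this construction has the correct law. It defines $\hat q_{z,n}$ for every $n\in\D$, whether or not the clock ever reaches $n$. Put
\[
\xi_{z,n}=\hat q_{z,n}-q_z,\qquad \Gamma_{z,n}(v)=|\xi_{z,n}v|+\phi_{z,n}(\|v\|_z).
\]
The map $v\mapsto\Gamma_{z,n}(v)$ is subadditive. Call $(z,n)$ \emph{accurate} if
\[
\sum_y\Big(\sqrt{\hat q_{z,n}(y)}-\sqrt{q_z(y)}\Big)^2\le\chi/n .
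\]

\begin{lemma}\label{lem:acc}
A fixed $(z,n)$ is accurate with probability at least $1-3^Se^{-\chi/2}$. If it is accurate, then for all $v$ with $\|v\|_\infty\le3$,
\begin{gather}
|\xi_{z,n}v|\le2\|v\|_z\sqrt{\chi/n}+\|v\|_\infty\chi/n,\qquad
\big|\|v\|_{z,n}-\|v\|_z\big|\le\|v\|_\infty\sqrt{\chi/n},\label{eq:acc1}\\
|\xi_{z,n}v|+2\phi_{z,n}\big(\|v\|_z+4\sqrt{\chi/n}\big)\le\tfrac15\|v\|_z^2+(B_z-3\chi)/n.\label{eq:acc2}
\end{gather}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:acc}.}
Let $N$ be Poisson with mean $\mu>0$. Its Chernoff exponent at $x$ is $x\ln(x/\mu)-x+\mu$, which is at least $(\sqrt x-\sqrt\mu)^2$ because $\ln(x/\mu)\ge2(1-\sqrt{\mu/x})$. Hence $X=(\sqrt N-\sqrt\mu)^2$ satisfies $\PP(X>u)\le2e^{-u}$, and so $\E e^{X/2}\le3$. This is trivially true for $\mu=0$ as well. Independence over $y$ and Markov's inequality prove the first claim.

Write $\delta(y)=\sqrt{\hat q_{z,n}(y)}-\sqrt{q_z(y)}$, so that $\xi_{z,n}=2\sqrt{q_z}\,\delta+\delta^2$. The Cauchy--Schwarz and triangle inequalities give \eqref{eq:acc1}. We have $\phi_{z,n}(\sigma)\le2\ell_z\sigma/\sqrt n$ whenever $\sigma\sqrt n\ge1$. The left side of \eqref{eq:acc2} is therefore at most
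\[
\frac{2(\sqrt\chi+2\ell_z)\|v\|_z}{\sqrt n}+\frac{3\chi+16\ell_z\sqrt\chi}n
\le\frac{\|v\|_z^2}5+\frac{8\chi+36\ell_z\sqrt\chi+20\ell_z^2}n .
\]
The last numerator is at most $26\chi+38\ell_z^2\le B_z-3\chi$. \qed

\medskip
The next lemma treats one deterministic vector at all levels together. Its bounds do not depend on the number of levels.

\begin{lemma}\label{lem:fixed}
Fix $z$ and $v\in\mathbb R^{\cS}$, and put $\sigma=\|v\|_z$. Then
\begin{equation}\label{eq:fix1}
\sum_{n\in\D:\ \sigma\sqrt n\ge\|v\|_\infty}\E\big(|\xi_{z,n}v|-\phi_{z,n}(\sigma)\big)^+\le C\eta_z\sigma^2 .
\end{equation}
Moreover, for every $\alpha\ge1$,
\begin{equation}\label{eq:fix2}
\sum_{n\in\D}n\,\E\big(\Gamma_{z,n}(v)-2\alpha\eta_z\sigma^2\big)^+\le\frac{C(1+\ln\alpha)^2}{\alpha\eta_z}+C\|v\|_\infty .
\end{equation}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:fixed}.}
If $\sigma=0$, both left sides vanish. Otherwise put $w=\sigma\sqrt n$ and $Y=n\,\xi_{z,n}v/w$, so that $\E Y^2=1$. As $n$ runs over $\D$, the number $w$ runs over a geometric progression with ratio $\sqrt2$. If $w\ge\|v\|_\infty$, then
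\[
\ln\E e^{\pm Y}=\sum_ynq_z(y)\big(e^{\pm v(y)/w}-1\mp v(y)/w\big)\le\sum_ynq_z(y)v(y)^2/w^2=1 .
\]
Since $x^+\le e^{x-1}$, in this case
\begin{equation}\label{eq:tail}
\E(|Y|-b)^+\le2e^{-b}\qquad(b\ge0).
\end{equation}
Take $b=2\ln(1+1/(\eta_zw))$. The summand in \eqref{eq:fix1} equals $(\sigma^2/w)\E(|Y|-b)^+$, which is at most $2\eta_z\sigma^2\cdot\eta_zw/(1+\eta_zw)^2$. Summing over the progression proves \eqref{eq:fix1}.

Put $\theta=\alpha\eta_z$ and $u=\theta w$. The summand in \eqref{eq:fix2} is at most
\[
w\,\E(|Y|-u)^++\theta^{-1}u\big(2\ln(1+\alpha/u)-u\big)^+ .
\]
The first term is at most $2\theta^{-1}ue^{-u}$ when $w\ge\|v\|_\infty$, by \eqref{eq:tail}, and at most $w$ otherwise. These bounds sum to at most $C/\theta+C\|v\|_\infty$. For the second term, use $\ln(1+\alpha/u)\le\ln\alpha+u^{-1/2}$. The term vanishes for $u>2+2\ln\alpha$, and otherwise it is at most $2\theta^{-1}(u\ln\alpha+\sqrt u)$. These bounds sum to at most $C(1+\ln\alpha)^2/\theta$. \qed

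\medskip
We now turn to the controlled process. In an integral along a trajectory, a function of $(z,t)$ is understood to be evaluated at $(Z_s,1-s)$. For a Markov policy $\pi$ and a function $u(z,t)$ that is Lipschitz in $t$, let
\[
\cL^\pi u(z,t)=-\partial_tu(z,t)+\sum_yq_z(y)\big[u(y,\pi(y,t),t)-u(z,t)\big].
\]
Dynkin's formula states that, for every stopping time $\tau\le1$,
\begin{equation}\label{eq:dynkin}
\E^\pi u(Z_\tau,1-\tau)-u(Z_0,1)=\E^\pi\int_0^\tau\cL^\pi u\,ds,\qquad Z_0=(x_0,\pi(x_0,1)).
\end{equation}
Define
\[
\Delta^\pi_t(y)=V^*(y,t)-Q^*(y,\pi(y,t),t)\ge0,\qquad \gap(\pi)=V^*(x_0,1)-V^\pi(x_0,1).
\]
By \eqref{eq:dp}, $\cL^\pi Q^*=-r-q_z\Delta^\pi_t$. Hence
\begin{equation}\label{eq:gap}
V^*(x_0,1)-\E^\pi\int_0^\tau r\,ds=\Delta^\pi_1(x_0)+\E^\pi\int_0^\tau q_z\Delta^\pi_t\,ds+\E^\pi Q^*(Z_\tau,1-\tau).
\end{equation}
For a deterministic family of vectors $v=(v_{z,t})$, let
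\[
\cV^\pi(v)=\E^\pi\int_0^1\omega_z^{-1}\|v_{z,t}\|_z^2\,ds .
\]
The first inequality below is the usual total variance bound. The second is the time-shift inequality on which the chaining argument rests.

\begin{lemma}\label{lem:shift}
For $h\ge0$, let $f^{(h)}_{z,t}=f_{z,t+h}$. Every Markov policy $\pi$ satisfies
\[
\cV^\pi(f)\le2,\qquad \cV^\pi(f^{(h)}-f)\le2h^2+2h\gap(\pi).
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:shift}.}
Write $g=f^{(h)}-f$. By \eqref{eq:lip}, $\|f_{z,t}\|_\infty\le1$ and $\|g_{z,t}\|_\infty\le h$ for $t\le1$.

Suppose first that $\kappa<1$. Then $\|v\|_z^2\le\kappa\|v\|_\infty^2$. The process leaves $x_0$ with probability at most $\kappa$, so $\E^\pi\omega_{Z_s}^{-1}\le2/\kappa$. Both claims follow.

Now let $\kappa=1$, so that $\omega_z=1$. Take $u(z,t)=t-Q^*(z,t)\in[0,t]$. After a jump to $y$, the value of $u$ is at least $t-V^*(y,t)=u-f(y)\ge0$. Therefore
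\[
\cL^\pi(u^2)\ge-2u(1-r-q_zf)+\sum_yq_z(y)\big[(u-f(y))^2-u^2\big]\ge\|f\|_z^2-2t .
\]
Since $u(\cdot,0)=0$, formula \eqref{eq:dynkin} gives $\cV^\pi(f)\le1$.

For the second claim, take $u(z,t)=h-Q^*(z,t+h)+Q^*(z,t)\in[0,h]$. Time homogeneity gives $\partial_tu=-q_zg$. Also
\[
u-g(y)=h-V^*(y,t+h)+V^*(y,t)\in[0,h].
\]
After a jump to $y$, the value of $u$ is at least $u-g(y)-\Delta^\pi_t(y)$, because $Q^*\le V^*$ at time $t+h$. This new value and $u-g(y)$ both lie in $[0,h]$, so the square of the new value is at least $(u-g(y))^2-2h\Delta_t^\pi(y)$. Thus
\[
\cL^\pi(u^2)\ge2u\,q_zg+\sum_yq_z(y)\big[(u-g(y))^2-u^2-2h\Delta^\pi_t(y)\big]=\|g\|_z^2-2h\,q_z\Delta^\pi_t .
\]
Applying \eqref{eq:dynkin} and \eqref{eq:gap} with $\tau=1$ yields $\cV^\pi(g)\le h^2+2h\gap(\pi)$. \qed

\medskip
Call episode $k$ \emph{accurate} if $(z,n_k(z))$ is accurate for every $z$ with $n_k(z)>0$. This event is determined by the history $\cH_{k-1}$ of the first $k-1$ episodes. In the next three lemmas we fix $k$ and write
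\[
W=\hat Q^k-Q^*,\qquad g=\hat f-f,\qquad \beta=\partial_tW-q_zg .
\]
By \eqref{eq:box}, both $W$ and $W+g(y)=\hat V^k(y,t)-V^*(y,t)$ lie in $[-1,2]$. Hence $\|g\|_\infty\le3$, and we may use the elementary inequality
\begin{equation}\label{eq:convex}
e^x-1-x\ge x^2/5\qquad(|x|\le3).
\end{equation}
Finally, define a random function that does not depend on $k$:
\[
U(z,t)=\sum_{n\in\D:\ \|f_{z,t}\|_z\sqrt n\ge\|f_{z,t}\|_\infty}\big(|\xi_{z,n}f_{z,t}|-\phi_{z,n}(\|f_{z,t}\|_z)\big)^+ .
\]

\begin{lemma}\label{lem:resid}
Suppose that episode $k$ is accurate and $n=n_k(z)>0$. For all $t\in[0,1]$,
\begin{align}
\beta&\le2\Gamma_{z,n}(f)+3B_z/n+\tfrac15\|g\|_z^2,\label{eq:up}\\
\beta&\ge-U-\tfrac15\|g\|_z^2\qquad\text{if }W(z,t)\le0.\label{eq:down}
\end{align}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:resid}.}
We drop the subscripts of $\xi$ and $\phi$. Subtracting \eqref{eq:dp} from \eqref{eq:ode} gives
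\[
\beta=\xi f+\xi g+(1+t-\hat Q^k)\big(\phi(\hat\sigma)+B_z/n\big),\qquad \hat\sigma=\|\hat f\|_{z,n}+2\sqrt{\chi/n}.
\]
Since $\|\hat f\|_\infty\le2$, \eqref{eq:acc1} shows that $\big|\hat\sigma-\|f\|_z\big|\le\|g\|_z+4\sqrt{\chi/n}$. By monotonicity and subadditivity,
\[
\big|\phi(\hat\sigma)-\phi(\|f\|_z)\big|\le\phi\big(\|g\|_z+4\sqrt{\chi/n}\big).
\]
The factor $1+t-\hat Q^k$ lies in $[0,2]$, so \eqref{eq:acc2} with $v=g$ proves \eqref{eq:up}.

If $W\le0$, then $\hat Q^k\le t$ and the factor is at least $1$. In this case \eqref{eq:acc2} gives
\[
\beta\ge-|\xi f|+\phi(\|f\|_z)+3\chi/n-\tfrac15\|g\|_z^2 .
\]
If $\|f\|_z\sqrt n\ge\|f\|_\infty$, then $|\xi f|-\phi(\|f\|_z)\le U$. Otherwise $\|f\|_z\sqrt n<1$, and \eqref{eq:acc1} gives $|\xi f|\le3\chi/n$. Either way \eqref{eq:down} follows. \qed

\medskip
Let $\mu^*$ be the deterministic occupation measure of $\pi^*$, defined by $\int u\,d\mu^*=\E^{\pi^*}\int_0^1u\,ds$, and put $\cU=\int U\,d\mu^*$. The following lemma takes the place of optimism.

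\begin{lemma}\label{lem:under}
We have $\E\,\cU\le C\rho$. If episode $k$ is accurate, then $V^*(x_0,1)-\hat V^k(x_0,1)\le e\,\cU$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:under}.}
By \eqref{eq:fix1} and Lemma~\ref{lem:shift},
\[
\E\,\cU\le C\int\eta_z\|f_{z,t}\|_z^2\,d\mu^*=C\rho\,\cV^{\pi^*}(f)\le2C\rho .
\]
For the second claim, fix the realizations of $W$ and $U$ and consider an independent trajectory of $\pi^*$. Let $u=(e^{-W}-1)^+$. After a jump to $y$ under $\pi^*$, the value of $W$ is at most $W+g(y)$, so the value of $u$ is at least $e^{-W-g(y)}-1$.

Where $W<0$, we have $n_k(z)>0$, because $\hat Q^k=t\ge Q^*$ on pairs of level $0$. At such points, \eqref{eq:convex} and \eqref{eq:down} give
\[
\cL^{\pi^*}u\ge e^{-W}\Big[\beta+\sum_yq_z(y)\big(e^{-g(y)}-1+g(y)\big)\Big]\ge-eU .
\]
Where $W\ge0$, we have $u=0$ and $\partial_tu=0$ almost everywhere, so $\cL^{\pi^*}u\ge0$. Since $u(\cdot,0)=0$, formula \eqref{eq:dynkin} gives $u(Z_0,1)\le e\,\cU$. Finally, $u(Z_0,1)\ge-W(Z_0,1)\ge V^*(x_0,1)-\hat V^k(x_0,1)$. \qed

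\medskip
Our last lemma bounds the loss in one episode, with all reward after $\tau_k$ discarded. Write $\E_k$ and $\PP_k$ for expectation and probability given $\cH_{k-1}$, and set
\[
R_k=V^*(x_0,1)-\E_k\int_0^{\tau_k}r(Z_s^k)\,ds,\qquad R=\sum_{k=1}^K\E R_k .
\]
Both algorithms follow $\pi_k$ up to $\tau_k$, so $\gap(\pi_k)\le R_k\le1$.

\begin{lemma}\label{lem:episode}
If episode $k$ is accurate, then
\[
R_k\le C\Big(\cU+\PP_k(\tau_k<1)+\E_k\int_0^{\tau_k}\Big[\Gamma_{z,n_k(z)}(f_{z,t})+\frac{B_z}{n_k(z)}\Big]ds\Big).
\]
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:episode}.}
Write $\Delta=\Delta^{\pi_k}$, and let $\Psi$ denote the integrand in the statement. Before $\tau_k$, only pairs of positive level are visited. Since $\pi_k$ is greedy, the value of $W$ after a jump to $y$ is $W+g(y)+\Delta_t(y)$. As $W+g(y)\ge-1$,
\[
e^{W+g(y)+\Delta_t(y)}\ge e^{W+g(y)}+e^{-1}\Delta_t(y).
\]
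By \eqref{eq:convex} and \eqref{eq:up}, on pairs of positive level,
\[
\cL^{\pi_k}e^W\ge e^W\big(\tfrac15\|g\|_z^2-\beta\big)+e^{-1}q_z\Delta_t\ge-3e^2\Psi+e^{-1}q_z\Delta_t .
\]
At time $\tau_k$ we have $e^W\le1+e^21_{\{\tau_k<1\}}$. At the start of the episode we have
\[
e^W\ge1+W=1+\Delta_1(x_0)+\hat V^k(x_0,1)-V^*(x_0,1).
\]
Formula \eqref{eq:dynkin} and Lemma~\ref{lem:under} now yield
\[
\Delta_1(x_0)+e^{-1}\E_k\int_0^{\tau_k}q_z\Delta_t\,ds\le e\,\cU+e^2\PP_k(\tau_k<1)+3e^2\,\E_k\int_0^{\tau_k}\Psi\,ds .
\]
Insert this in \eqref{eq:gap}, whose last term is at most $\PP_k(\tau_k<1)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Fix an integer $M\ge1$. Let $\cG_k\in\cH_{k-1}$ be the event that episode $k$ is accurate and that, for every $z$, the levels $n_1(z),\dots,n_k(z)$ take at most $M$ distinct values. For $n\in\D$, define a random measure on $[0,1]$ by
\[
\nu_{z,n}(I)=\sum_{k=1}^K1_{\cG_k}1_{\{n_k(z)=n\}}\int_0^{\tau_k}1_{\{Z^k_s=z,\ 1-s\in I\}}\,ds .
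\]
The following two propositions hold for both algorithms and every $M$. We prove them after deducing the theorem.

\begin{proposition}\label{prop:chain}
If $\rho\le1$, then
\[
\E\sum_z\sum_{n\in\D}\int\Gamma_{z,n}(f_{z,t})\,\nu_{z,n}(dt)\le C\Big(\rho K+\sqrt\rho\,R+M\sum_zB_z\Big).
\]
\end{proposition}

\begin{proposition}\label{prop:master}
We have
\[
R\le C\Big(\sqrt{DAK}+M\sum_zB_z+\sum_{k=1}^K\PP(\cG_k^c)\Big).
\]
\end{proposition}

\paragraph{Proof of Theorem~\ref{thm:main}.}
After rescaling, the rates are at most $\Lambda=\lmax H$. The regret in the original units is at most $HR$.

Let $\epsilon=1/(SAK^2(1+\Lambda))$. With probability at least $1-(SA+K)\Lambda\epsilon\ge1-2/K$, no process $N_{z,y}$ has a point in $[0,\epsilon]$, and no episode has a jump in $[1-\epsilon,1]$. On this event, the first sojourn in any pair lasts at least $\epsilon$, whether it ends with a jump or at the horizon. All levels then belong to the deterministic set $\{0\}\cup(\D\cap[\epsilon/2,K])$. Let $M\le CL$ be the size of this set.

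By Lemma~\ref{lem:acc}, each $(z,n)$ is inaccurate with probability at most $1/(SAK)$. Hence $\PP(\cG_k^c)\le(2+M)/K$. Moreover, $M\ell_z^2\le M^2+\ell_z^4\le M^2+C/\eta_z$. With \eqref{eq:eta}, this gives
\[
M\sum_zB_z\le C\big(SA(S+L)L+\sqrt{DAK}\big).
\]
Proposition~\ref{prop:master} completes the proof. \qed

\subsubsection{Proofs of Propositions~\ref{prop:chain} and \ref{prop:master}}

During the time counted by $\nu_{z,n}$, the clock of $z$ is running and lies in $[n,2n)$. For each $z$, at most $M$ of these measures are nonzero. Consequently,
\begin{equation}\label{eq:mass}
\nu_{z,n}([0,1])\le n,\qquad \sum_{z,n}\frac{B_z}n\,\nu_{z,n}([0,1])\le M\sum_zB_z .
\end{equation}
Also, conditioning on $\cH_{k-1}$ shows that every deterministic family $v$ satisfies
\begin{equation}\label{eq:occ}
\E\sum_{z,n}\int\omega_z^{-1}\|v_{z,t}\|_z^2\,\nu_{z,n}(dt)\le\sum_{k=1}^K\E\,\cV^{\pi_k}(v).
\end{equation}

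\paragraph{Proof of Proposition~\ref{prop:chain}.}
For $j\ge0$, divide $[0,1)$ into $2^j$ half-open intervals of equal length. For $t$ in such an interval $I$, average $f$ over the next interval:
\[
F^j_{z,t}=2^j\int_{I+2^{-j}}f_{z,u}\,du .
\]
This is an average of shifts $f_{z,t+h}$ with $0\le h\le2^{1-j}$. Hence $\|F^j_{z,t}-f_{z,t}\|_\infty\le2^{1-j}$. By Jensen's inequality and Lemma~\ref{lem:shift},
\begin{equation}\label{eq:approx}
\cV^\pi(F^j-f)\le2^j\int_0^{2^{1-j}}\cV^\pi(f^{(h)}-f)\,dh\le6\big(4^{-j}+2^{-j}\gap(\pi)\big).
\end{equation}
Put $G^0=F^0$ and $G^j=F^j-F^{j-1}$ for $j\ge1$. On each interval $I$ of generation $j$, the vector $G^j_{z,t}$ takes one deterministic value $G_{z,I}$. By the bounds above, $\cV^\pi(f)\le2$ and $\gap(\pi_k)\le R_k$, we have
\begin{equation}\label{eq:incr}
\|G_{z,I}\|_\infty\le6\cdot2^{-j},\qquad \sum_k\E\,\cV^{\pi_k}(G^j)\le C(4^{-j}K+2^{-j}R).
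\end{equation}
Let $J\ge0$ be the least integer with $2^{-J}\le\max\{\rho,1/K\}$, so that $2^J\le2\min\{1/\rho,K\}$. By subadditivity,
\[
\Gamma_{z,n}(f_{z,t})\le\sum_{j=0}^J\Gamma_{z,n}(G^j_{z,t})+\Gamma_{z,n}(f_{z,t}-F^J_{z,t}).
\]

Consider generation $j$, and put $\alpha_j=2^{3j/2}$. The first inequality in \eqref{eq:mass} gives, on every sample path,
\begin{align*}
\sum_{z,n}\int\Gamma_{z,n}(G^j_{z,t})\,\nu_{z,n}(dt)
&\le2\alpha_j\sum_{z,n}\int\eta_z\|G^j_{z,t}\|_z^2\,\nu_{z,n}(dt)\\
&\quad+\sum_{z,I}\sum_{n\in\D}n\big(\Gamma_{z,n}(G_{z,I})-2\alpha_j\eta_z\|G_{z,I}\|_z^2\big)^+ ,
\end{align*}
where $I$ runs over the $2^j$ intervals. The last sum no longer involves the choices made by the algorithm. By \eqref{eq:fix2}, \eqref{eq:incr} and \eqref{eq:eta}, its expectation is at most
\[
C2^j\sum_z\Big(\frac{(1+j)^2}{\alpha_j\eta_z}+2^{-j}\Big)\le C(1+j)^22^{-j/2}\rho K+CSA .
\]
By \eqref{eq:occ} and \eqref{eq:incr}, the other term has expectation at most $C\rho(2^{-j/2}K+2^{j/2}R)$. Summing over $j\le J$ gives
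\[
C\big(\rho K+\rho2^{J/2}R+SA(J+1)\big)\le C\Big(\rho K+\sqrt\rho\,R+\sum_zB_z\Big),
\]
because $J+1\le C(1+\ln K)\le C\chi$.

It remains to treat $v=f-F^J$, whose entries are at most $2$ in absolute value. If $\nu_{z,n}\ne0$, then $(z,n)$ is accurate, and \eqref{eq:acc2} gives $\Gamma_{z,n}(v_{z,t})\le\|v_{z,t}\|_z^2+B_z/n$. Use \eqref{eq:mass}, \eqref{eq:occ} and \eqref{eq:approx}, together with $\omega_z\le1$ and $R\le K$. The expected contribution of $v$ is at most
\[
C2^{-J}K+M\sum_zB_z\le C(\rho K+1)+M\sum_zB_z .
\]
Adding the two contributions proves the proposition. \qed

\paragraph{Proof of Proposition~\ref{prop:master}.}
Recall that $\rho K=\sqrt{DAK}$ and $R\le K$, so we may assume $\rho\le1$. If $\tau_k<1$, then almost surely the level of $Z^k_{\tau_k}$ increases after episode $k$. On $\cG_k$, this is one of the first $M$ increases for that pair. Hence
\[
\sum_k1_{\cG_k}1_{\{\tau_k<1\}}\le SAM\le M\sum_zB_z .
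\]
Apply Lemma~\ref{lem:episode} on $\cG_k$, use $R_k\le1$ on its complement, and sum the expectations. By Lemma~\ref{lem:under}, \eqref{eq:mass} and Proposition~\ref{prop:chain}, there is a universal $C_1$ such that
\[
R\le C_1\Big(\rho K+\sqrt\rho\,R+M\sum_zB_z\Big)+\sum_k\PP(\cG_k^c).
\]
If $C_1\sqrt\rho\le1/2$, move the term containing $R$ to the left. Otherwise $R\le K\le4C_1^2\rho K$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

We apply Proposition~\ref{prop:master} with a value of $M$ that does not depend on the rates. Three facts about occupation times are needed.

\begin{lemma}\label{lem:theta}
Fix rates $q'$, a stationary policy $\psi$ and a pair $z$.
\begin{itemize}
\item[(i)] Start in $z$ and follow $\psi$. The time spent in $z$ before an independent exponential time of rate $\gamma$ is exponentially distributed with mean $\Theta(q',\psi,z)$.
\item[(ii)] If $q'/m\le q''\le mq'$ entrywise, then $\Theta(q'',\psi,z)\le m^{2S+2}\Theta(q',\psi,z)$.
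\item[(iii)] Under any nonanticipating rule, the expected time spent in $z$ during $[0,2]$ is at most $2e\gamma\,\Theta^*(q',z)$.
\end{itemize}
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:theta}.}
Under $\psi$, the pairs form a time-homogeneous Markov chain on $\{z\}\cup\{(y,\psi(y)):y\in\cS\}$. This set has at most $S+1$ elements. Let $\mathsf G$ be the generator of the chain.

(i) Kill the chain at rate $\gamma$. Its sojourns in $z$ are independent exponential variables with a common rate. Their number is geometric and independent of their lengths. Their sum is therefore exponential, and its mean is $\Theta(q',\psi,z)$ by definition.

(ii) We have $\Theta(q',\psi,z)=[(\gamma I-\mathsf G)^{-1}]_{zz}$, which is a ratio of two principal minors of $\gamma I-\mathsf G$. By the matrix-tree theorem \citep{chaiken}, each such minor is a sum, over rooted forests, of products of at most $S+1$ factors. Each factor is either $\gamma$ or an off-diagonal entry of $\mathsf G$. Replacing $q'$ by $q''$ thus changes each minor by a factor between $m^{-S-1}$ and $m^{S+1}$.

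(iii) In a finite discounted CTMDP, some deterministic stationary policy is optimal among all nonanticipating rules \citep[Chapter 11]{puterman}. Apply this with reward rate $1_{\{Z_s=z\}}$. No reward is earned before $z$ is entered, so the optimal value from any pair is at most $\Theta^*(q',z)$. The expected time spent in $z$ during any interval of length $1/\gamma$ is therefore at most $e\,\Theta^*(q',z)$. The interval $[0,2]$ is the union of $2\gamma$ such intervals. \qed

\paragraph{Proof of Theorem~\ref{thm:free}.}
Let $q^k_z(y)=q_z(y)$ if a jump from $z$ to $y$ has occurred before episode $k$, and let $q^k_z(y)=0$ otherwise. Call episode $k$ \emph{quiet} if every transition $(z,y)$ in it has occurred in an earlier episode. At most $S^2A$ episodes are not quiet. If episode $k$ has a probe, let $Y_k$ be the time spent in $z_k$ during that probe.

\medskip\noindent\textit{Step 1. A good event.}
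We claim that the following statements hold for all $k$, with probability at least $1-C/K$.
\begin{itemize}
\item[(E1)] $q^k/m\le\tilde q^k\le mq^k$ entrywise.
\item[(E2)] If episode $k$ has a probe, then $1/m\le Y_k/\Theta(q,\psi_k,z_k)\le m$.
\item[(E3)] If episode $k$ is quiet and has a probe, then $Y_k\ge\Theta(q^k,\psi_k,z_k)/m$.
\item[(E4)] If episode $k$ is quiet, then it spends time at most $m\gamma\,\Theta^*(q^k,z)$ in each pair $z$.
\end{itemize}
A standard exponential variable lies outside $[1/m,m]$ with probability at most $2/m$. Statement (E1) concerns only the observed trajectories, so its probability can be computed in the Poisson construction in which all time is recorded. There, a nonzero $\tilde q^k_z(y)$ is the reciprocal of the first point of a Poisson process of rate $q_z(y)$. Thus (E1) fails with probability at most $2S^2A/m$.

A probe is cut short with probability $\PP(\zeta_k>1/K)\le1/m$. By the strong Markov property and Lemma~\ref{lem:theta}(i), (E2) fails with probability at most $3/m$ in each episode.

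Given $\cH_{k-1}$, run the rule of episode $k$ also in the model with rates $q^k$. Use the same $\zeta_k$, and the same Poisson processes for the transitions already seen. If the true episode is quiet, the two trajectories coincide. The argument for (E2), applied in the model $q^k$, shows that (E3) fails with probability at most $3/m$ per episode. Lemma~\ref{lem:theta}(iii) and Markov's inequality, applied in the same model, show that (E4) fails with probability at most $2eSA/m$ per episode. Since $m=(2SAK)^2$, a union bound proves the claim.

\medskip\noindent\textit{Step 2. The number of levels.}
Work on this good event and fix $z$. Almost surely, the level of $z$ changes only in episodes with a probe at $z$, because otherwise its clock stops before reaching twice its level, or stays at zero.

Consider a maximal block of consecutive quiet episodes. In this block $q^k$ is constant, and we write $\Theta^*=\Theta^*(q^k,z)$. Use (E1), Lemma~\ref{lem:theta}(ii) twice and the optimality of $\psi_k$ for $\tilde q^k$. They show that every probe at $z$ in the block has
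\[
\Theta(q^k,\psi_k,z)\ge m^{-4S-4}\Theta^* .
\]
By (E3), after the first such probe the clock of $z$ has a value $T_0\ge m^{-4S-5}\Theta^*$. By (E4), its value at the end of the block is at most
\[
T_0+Km\gamma\,\Theta^*\le(1+m^{4S+9})T_0 .
\]
The level of $z$ therefore changes at most $CS\ln m$ times in the block. There are at most $S^2A+1$ blocks and at most $S^2A$ other episodes. Hence the level of $z$ takes at most $M$ values, for a deterministic integer $M\le CS^3A\ln m$.

\medskip\noindent\textit{Step 3. Accuracy.}
Suppose that $z$ has level $n$ and is probed in episode $k$. Its clock then becomes $2n+Y_k$, so its new level lies between $Y_k/2$ and $2n+Y_k$. By induction, every positive level of $z$ lies in $[\bar Y/2,\,2^K\bar Y]$, where $\bar Y$ is the largest $Y_k$ among the probes at $z$ so far. By (E2), it belongs to the deterministic set
\[
\D\cap\bigcup_{\psi:\cS\to\cA}\big[\Theta(q,\psi,z)/(2m),\ 2^Km\,\Theta(q,\psi,z)\big].
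\]
This set has at most $A^S(K+2\log_2m+2)$ elements. By Lemma~\ref{lem:acc}, each $(z,n)$ is inaccurate with probability at most $A^{-S}m^{-2}$. Together with Steps 1 and 2, this gives $\PP(\cG_k^c)\le C/K$ for all $k$.

\medskip\noindent\textit{Step 4. Conclusion.}
By \eqref{eq:lip}, $V^*(x_0,1+1/K)\le V^*(x_0,1)+1/K$. The regret in the original units is thus at most $H(R+1)$. We have $D\le2S$ and $B_z\le CS\ln^2m$, so Proposition~\ref{prop:master} gives
\[
R\le C\big(\sqrt{SAK}+S^5A^2\ln^3m\big).
\]
If $K\le(2SA)^{20}$, then $\ln m\le42\ln(2SA)$. Otherwise $S^5A^2\le K^{1/4}$ and $\ln^3m\le CK^{1/4}$, so the second term is at most $C\sqrt K$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the change-of-measure argument of \citet{auer}, as do \citet{domingues} and \citet{gz}. In place of the tree in the latter two papers we use at most one random jump, and we take into account that the outcome of a decision may not be seen before the horizon. Rescale time so that $H=1$, and let every holding-time rate equal $\Lambda=\lmax H$.

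\medskip\noindent\textit{Step 1. The models.}
Two states form a good cycle, in which the process alternates between them and earns reward at rate $1$. Two more states form a bad cycle. All states outside the good cycle have reward rate $0$. Apart from these four states and $x_0$, there are $S-5\ge S/6$ further states. Define a set $\cX$ of decision states and an integer $d$ as follows.
\begin{itemize}
\item If $S\kappa\le1$, let $d=1$ and $\cX=\{x_0\}$. The further states are never reached, and they lead to the bad cycle.
\item If $S\kappa>1$, let $d=2$ and let $\cX$ consist of the further states. Every action at $x_0$ leads to a uniformly distributed element of $\cX$.
\end{itemize}
In both cases $|\cX|\kappa^d\ge D/12$, and the assumption on $K$ gives $K\kappa^d\ge|\cX|A$. Set
\[
\varepsilon=\frac18\sqrt{\frac{|\cX|A}{K\kappa^d}}\le\frac18 .
\]
For $\mathbf a=(a_x)\in\cA^{\cX}$, define $\cM_{\mathbf a}$ as follows. Action $a$ at $x\in\cX$ leads to a fixed state of the good cycle with probability $\frac12+\varepsilon1_{\{a=a_x\}}$, and otherwise to a fixed state of the bad cycle.

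The jump times $t_1<t_2<\cdots$ form a Poisson process of rate $\Lambda\ge\kappa$, whatever the actions are. Put $t_0=0$, $w(s)=\E(1-s-t_1)^+$ and $\bar w=\E w(t_{d-1})=\E(1-t_d)^+$. Then
\[
\PP(t_d\le1)\le\kappa^d,\qquad \bar w\ge\tfrac12\big(1-e^{-\kappa/4}\big)^d\ge\kappa^d/128 .
\]

\medskip\noindent\textit{Step 2. The regret.}
Draw all the randomness of the algorithm in advance and include it in the history. The action that the algorithm would take on entering $x\in\cX$ at time $s$ of episode $k$ is then a function $a^k(x,s)$ determined by $\cH_{k-1}$. Define
\[
\Phi_{x,a}=\frac1{K\bar w}\sum_{k=1}^K\int_{[0,1]}w(s)1_{\{a^k(x,s)=a\}}\,\PP(t_{d-1}\in ds).
\]
These variables are nonnegative, and $\sum_a\Phi_{x,a}=1$. A wrong action at time $s$ costs $\varepsilon w(s)$ in expectation. Therefore
\begin{equation}\label{eq:lb}
\Reg(\cM_{\mathbf a},\textbf{algo},K)=\frac{K\varepsilon\bar w}{|\cX|}\sum_{x\in\cX}\big(1-\E_{\mathbf a}\Phi_{x,a_x}\big).
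\end{equation}

\medskip\noindent\textit{Step 3. Change of measure.}
Fix $x$ and the coordinates of $\mathbf a$ other than $a_x$. Let $\PP_0$ be the law of the observations when the bias at $x$ is removed. Let $N_a$ be the number of observed jumps out of $(x,a)$, so that $\sum_a\E_0N_a\le K\kappa^d/|\cX|$. The two models differ only in the destinations of jumps out of $(x,a_x)$. The chain rule for relative entropy gives
\[
\mathrm{KL}(\PP_0,\PP_{\mathbf a})=-\tfrac12\ln(1-4\varepsilon^2)\,\E_0N_{a_x}\le4\varepsilon^2\,\E_0N_{a_x}.
\]
By the Pinsker and Cauchy--Schwarz inequalities,
\[
\frac1A\sum_{a_x\in\cA}\E_{\mathbf a}\Phi_{x,a_x}\le\frac1A+\varepsilon\sqrt{\frac{2K\kappa^d}{|\cX|A}}\le\frac34 .
\]
The average of \eqref{eq:lb} over $\mathbf a$ is thus at least
\[
K\varepsilon\bar w/4\ge c\sqrt{|\cX|\kappa^dAK}\ge c\sqrt{DAK/12}.
\]
Some $\mathbf a$ attains at least this average. Returning to the original time unit multiplies the regret by $H$. \qed

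\section{Conclusions}\label{sec:conc}

For a large number of episodes, the minimax regret of a finite CTMDP has order $H\sqrt{(\kappa+S\kappa^2)AK}$ with $\kappa=\min\{1,\lmax H\}$. Once $\lmax H\ge1$, faster transitions do not change this order, and the number of episodes after which it applies can be bounded by a polynomial in $S$ and $A$ alone.

Three questions remain. We have not determined the minimax regret below the thresholds in Corollary~\ref{cor}. We do not know whether a bound as in Theorem~\ref{thm:free} can be attained with a single Markov policy per episode. Finally, Lemma~\ref{lem:shift} relies on rewards accruing at a bounded rate, and the exact order of the regret with lump rewards at jumps is not settled by our argument.

\begin{thebibliography}{99}

\bibitem[Audibert and Bubeck(2009)]{moss}
Audibert, J.-Y. and S.~Bubeck (2009). Minimax policies for adversarial and stochastic bandits. In \emph{Conference on Learning Theory}.

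\bibitem[Auer et~al.(2002)]{auer}
Auer, P., N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire (2002). The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing} 32, 48--77.

\bibitem[Azar et~al.(2017)]{azar}
Azar, M.~G., I.~Osband, and R.~Munos (2017). Minimax regret bounds for reinforcement learning. In \emph{International Conference on Machine Learning}.

\bibitem[Basei et~al.(2022)]{basei}
Basei, M., X.~Guo, A.~Hu, and Y.~Zhang (2022). Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. \emph{Journal of Machine Learning Research} 23(178), 1--34.

\bibitem[Chaiken(1982)]{chaiken}
Chaiken, S. (1982). A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM Journal on Algebraic and Discrete Methods} 3, 319--329.

\bibitem[Chen(2026)]{chen}
Chen, Y. (2026). Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737.

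\bibitem[Domingues et~al.(2021)]{domingues}
Domingues, O.~D., P.~M\'enard, E.~Kaufmann, and M.~Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In \emph{Algorithmic Learning Theory}.

\bibitem[Dudley(1967)]{dudley}
Dudley, R.~M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis} 1, 290--330.

\bibitem[Fruit and Lazaric(2017)]{fruit}
Fruit, R. and A.~Lazaric (2017). Exploration--exploitation in MDPs with options. In \emph{Artificial Intelligence and Statistics}.

\bibitem[Gao and Zhou(2022a)]{gzlog}
Gao, X. and X.~Y. Zhou (2022a). Logarithmic regret bounds for continuous-time average-reward Markov decision processes. arXiv:2205.11168.

\bibitem[Gao and Zhou(2022b)]{gz}
Gao, X. and X.~Y. Zhou (2022b). Square-root regret bounds for continuous-time episodic Markov decision processes. arXiv:2210.00832. Published in \emph{Mathematics of Operations Research}, doi:10.1287/moor.2022.0283.

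\bibitem[Guo et~al.(2026)]{guo}
Guo, K., V.~Iverson, S.~Wijetunga, and W.~Chang (2026). Provably efficient reinforcement learning in continuous-time episodic MDPs with Poisson decision epochs. In \emph{Uncertainty in Artificial Intelligence}. arXiv:2609.23127.

\bibitem[Huang and Guo(2011)]{huang}
Huang, Y. and X.~Guo (2011). Finite horizon semi-Markov decision processes with application to maintenance systems. \emph{European Journal of Operational Research} 212, 131--140.

\bibitem[Jaksch et~al.(2010)]{jaksch}
Jaksch, T., R.~Ortner, and P.~Auer (2010). Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research} 11, 1563--1600.

\bibitem[Lee and Oh(2025)]{leeoh}
Lee, H. and M.~Oh (2025). Minimax optimal reinforcement learning with quasi-optimism. In \emph{International Conference on Learning Representations}.

\bibitem[Li et~al.(2021)]{lwy}
Li, Y., R.~Wang, and L.~F. Yang (2021). Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633.

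\bibitem[Mamer(1986)]{mamer}
Mamer, J.~W. (1986). Successive approximations for finite horizon, semi-Markov decision processes with application to asset liquidation. \emph{Operations Research} 34, 638--644.

\bibitem[Puterman(1994)]{puterman}
Puterman, M.~L. (1994). \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley.

\bibitem[Zamir et~al.(2026)]{zamir}
Zamir, G., V.~Boone, M.~Zurek, and Y.~Chen (2026). Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165.

\bibitem[Zhang et~al.(2021)]{zjd21}
Zhang, Z., X.~Ji, and S.~S. Du (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In \emph{Conference on Learning Theory}.

\bibitem[Zhang et~al.(2022)]{zjd22}
Zhang, Z., X.~Ji, and S.~S. Du (2022). Horizon-free reinforcement learning in polynomial time: The power of stationary policies. In \emph{Conference on Learning Theory}. arXiv:2203.12922.

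\bibitem[Zhou et~al.(2026)]{zzfd}
Zhou, R., Z.~Zhang, M.~Fazel, and S.~S. Du (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.

\end{thebibliography}

\end{document}
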